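\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\sw}{\mathsf w}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\osc}{osc}
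\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\lev}{lev}

\title{Global Convergence of Markovian Iteration for a Class of\\ Fully Coupled FBSDEs via a Truncated Gradient Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Markovian iteration of Bender and Zhang for multidimensional forward-backward stochastic differential equations (FBSDEs) in which both the drift and the diffusion depend on $(X,Y,Z)$. The coefficients are Lipschitz in these variables and $1/2$-H\"older in time, the forward coefficients are bounded, and the diffusion is uniformly nondegenerate. We assume that the equation has a decoupling field $u$ such that $u$ and $\nabla u$ are Lipschitz in space and $1/2$-H\"older in time, and that the map $z\mapsto\nabla u(t,x)\sigma(t,x,y,z)$ has a Lipschitz constant $\kappa<1$. No other smallness or monotonicity is required, and the time horizon is arbitrary.

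For every $\rho\in(\kappa,1)$, every sufficiently small step size $h$, and every measurable initial guess, we prove that the mean-square error after $M$ iterations is at most $C(h+\rho^{2M})$. The iterates converge geometrically, uniformly in $h$, to the unique discrete fixed point. The proof needs no Lipschitz bounds on the iterates. It rests on a linear $L^q$ estimate for the truncated discrete gradient of the error, valid for Euler chains with measurable coefficients. Two examples show that $\rho$ cannot be taken below $\kappa$, and that neither the condition $\kappa<1$ nor nondegeneracy can be omitted from the theorem.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

Let $W$ be a $d_3$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. This paper concerns the numerical approximation of the fully coupled FBSDE
\begin{equation}\label{eq:fbsde}
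\left\{
\begin{aligned}
X_t&=x_0+\int_0^t b(s,X_s,Y_s,Z_s)\dd s+\int_0^t\sigma(s,X_s,Y_s,Z_s)\dd W_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\dd s-\int_t^T Z_s\dd W_s,
\end{aligned}
\right.
\end{equation}
where the coefficients are deterministic and $(X,Y,Z)$ takes values in $\R^{d_1}\times\R^{d_2}\times\R^{d_2\times d_3}$. One seeks decoupling fields $u,v$ with $Y_t=u(t,X_t)$ and $Z_t=v(t,X_t)$. Writing $\nabla u$ for the spatial Jacobian, smooth fields satisfy
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
&\partial_tu+\tfrac12(\sigma\sigma^\top)(t,x,u,v):\nabla^2u+\nabla u\,b(t,x,u,v)+f(t,x,u,v)=0,\\
&v=\nabla u\,\sigma(t,x,u,v),\qquad u(T,\cdot)=g.
\end{aligned}
\right.
\end{equation}
When $\sigma$ depends on $z$, the second line contains an algebraic equation for $v$, and the leading coefficients of the system depend on the gradient. The solvability of \eqref{eq:fbsde} has been studied through \eqref{eq:pde} in \cite{MPY,MY}, under monotonicity in \cite{PW}, and through decoupling fields in \cite{FI,MWZZ}. A standard requirement is that the product of the Lipschitz constants of $u$ in $x$ and of $\sigma$ in $z$ be less than one. Without it, a solution can fail to exist on every time interval \cite{FI}.

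The Markovian iteration of Bender and Zhang \cite{BZ} inserts the current approximation of the fields into the forward equation, solves the resulting decoupled problem, and repeats. They proved its convergence for forward coefficients independent of $Z$, under a short horizon, weak coupling, or strong monotonicity. They also identified the control of the Lipschitz constants of the iterates as the obstacle to coupling through $Z$. Huang and Oosterlee \cite{HO} obtained this control by Gaussian smoothing when $Z$ enters the drift. Their analysis is one-dimensional, takes $\sigma=\sigma(t)$, and requires contraction conditions which hold, for instance, on short intervals. They leave multidimensional systems and more general diffusion coefficients open.

Several related results should be mentioned. Delarue and Menozzi \cite{DM} treat nondegenerate equations with diffusion $\sigma(x,y)$ on arbitrary horizons by a different scheme, based on a spatial grid. A posteriori estimates are available under weak coupling \cite{HL}, under monotonicity \cite{RSZ}, and, for smooth strongly coupled equations with diffusion $\sigma(t,x,y)$, in recent work of Bender and Flierl \cite{BF}. For $Z$-dependent diffusion, Xichuan Zhang \cite{XZ26} analyzes the coupled Euler scheme under a contraction condition on the data, and Cheng, Li, and Xiong \cite{CLX} study a decoupling iteration within a deep learning method. On the PDE side, Calderon \cite{Cal} proves geometric convergence of a frozen-diffusion iteration for forced graph mean curvature flow on any finite interval. That argument works in continuous time and one space dimension, where the differentiated equation has divergence form. We are not aware of an earlier mesh-independent convergence theorem for the Markovian iteration with $Z$ in the diffusion on an arbitrary horizon.

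We prove such a theorem in all dimensions. We assume that the coefficients are Lipschitz in $(x,y,z)$ and $1/2$-H\"older in time, that $b$ and $\sigma$ are bounded, and that $\sigma\sigma^\top$ is uniformly positive definite. We also assume that decoupling fields exist, with $u,\nabla u,v$ Lipschitz in space and $1/2$-H\"older in time. Finally, the algebraic equation in \eqref{eq:pde} must be a contraction in $v$, with a constant $\kappa<1$. This holds with $\kappa=0$ if $\sigma$ does not depend on $z$. Under these assumptions, for every $T$, every $\rho\in(\kappa,1)$, and all small step sizes $h$, the mean-square error after $M$ iterations is bounded by
\[
C\,(h+\rho^{2M}),
\]
uniformly over all measurable initial guesses (Corollary~\ref{cor:total}). The iterates converge to the unique discrete fixed point at the rate $\rho^M$ (Theorem~\ref{thm:fixed}). Thus the geometric rate is governed by the pointwise algebraic equation alone, while the horizon and all other couplings affect only the constants. Errors committed in individual iterations are damped at the same rate. For a relaxed iteration, a one-sided condition can replace the contraction condition (Corollary~\ref{cor:relaxed}).

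These results do not contain those of \cite{BZ,HO}. Both papers allow unbounded drifts, \cite{BZ} allows degenerate noise, and both obtain convergence of the iteration from smallness without assuming a regular solution. Our regularity assumption is of the kind used in \cite{HO} for the time-discretization error.

The main new ingredient is the truncated gradient estimate of Theorem~\ref{thm:gradient}. Its proof combines tools from the theory of nondivergence equations. We use Krylov's upper bound for occupation measures \cite{Kry80}, its discrete version due to Xicheng Zhang \cite{XZ19}, and a lower bound of Krylov--Safonov type \cite{Kry12,JLin}. The comparison with constant coefficients and the covering argument follow the method of Caffarelli \cite{Caf}. Stopping a regularity iteration at a positive scale goes back to Avellaneda and Lin \cite{AL}, and deriving bounds on derivatives from lower bounds on potentials goes back to F.-H.~Lin \cite{FHLin}.

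Section~\ref{sec2} describes the scheme and the idea of the proof. Section~\ref{sec3} contains the assumptions, the gradient estimate, and the convergence theorems. Section~\ref{sec4} gives two examples on the sharpness of the results, and Section~\ref{sec5} concludes. Auxiliary estimates are proved in the appendix.

\section{The Markovian iteration for fully coupled FBSDEs}\label{sec2}

Let $h=T/N$, $t_i=ih$, and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$, and let $\pi$ denote this grid. An \emph{input} is a pair $\ba=(\varphi,\xi)$ of families of Borel functions $\varphi_i:\R^{d_1}\to\R^{d_2}$ and $\xi_i:\R^{d_1}\to\R^{d_2\times d_3}$, $0\le i<N$. It determines the coefficients
\begin{equation}\label{eq:frozen}
b_i(x)=b\bigl(t_i,x,\varphi_i(x),\xi_i(x)\bigr),\qquad
\sigma_i(x)=\sigma\bigl(t_i,x,\varphi_i(x),\xi_i(x)\bigr),
\end{equation}
the Euler chain
\begin{equation}\label{eq:chain}
X^\pi_{i+1}=X^\pi_i+hb_i(X^\pi_i)+\sigma_i(X^\pi_i)\Delta W_i,
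\end{equation}
and the one-step operators
\begin{equation}\label{eq:operators}
\begin{aligned}
P_i\phi(x)&=\E\bigl[\phi\bigl(x+hb_i(x)+\sigma_i(x)\Delta W_i\bigr)\bigr],\\
\cZ_i\phi(x)&=h^{-1}\E\bigl[\phi\bigl(x+hb_i(x)+\sigma_i(x)\Delta W_i\bigr)\Delta W_i^\top\bigr].
\end{aligned}
\end{equation}
The output $F^\pi\ba=(\Phi,\psi)$ is defined pointwise by $\Phi_N=g$ and
\begin{equation}\label{eq:backward}
\psi_i=\cZ_i\Phi_{i+1},\qquad
\Phi_i=P_i\Phi_{i+1}+hf(t_i,\cdot,\Phi_i,\psi_i),\qquad i=N-1,\ldots,0.
\end{equation}
As in \cite{HO}, the driver is implicit in $y$. The equation for $\Phi_i(x)$ has a unique solution when $h$ is small. The Markovian iteration is
\begin{equation}\label{eq:iteration}
\ba^m=(u^{\pi,m},v^{\pi,m})=F^\pi\ba^{m-1},\qquad m\ge1,
\end{equation}
where $\ba^0$ is any input. The processes generated by an input $\ba$ are the chain \eqref{eq:chain} with $X^\pi_0=x_0$, together with $Y^\pi_i=\Phi_i(X^\pi_i)$ and $\widehat Z^\pi_i=\psi_i(X^\pi_i)$.

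We explain the approach formally in continuous time. Let $a$ and $\bar a$ be the matrices $\sigma\sigma^\top$ evaluated at the input and at the exact fields. Let $\delta$ be the size of the input error, truncated at one. Apart from lower-order terms, the output error $e=\Phi-u$ satisfies
\begin{equation}\label{eq:model}
\bigl|\partial_te+\tfrac12a:\nabla^2e\bigr|\le C\delta,\qquad |a-\bar a|\le C\delta.
\end{equation}
The new $Z$-error is at most $\kappa$ times the old one, plus multiples of the old $Y$-error and of $|\nabla e|$. We therefore need to bound $\nabla e$ linearly by $\delta$, in the same norm. The usual gradient estimates do not provide this, because $a$ is only measurable.

The key is that the same function $\delta$ occurs in both inequalities of \eqref{eq:model}. At points where all averages of $\delta$ are small, $a$ is close to the continuous matrix $\bar a$ at every scale, and a linear gradient bound holds. The remaining points can be covered by cylinders whose total measure is at most a multiple of $\int\delta^q$. On such a cylinder $\nabla e$ may be very large, but $|\nabla e|\wedge1$ has a small average. Since the forward coefficients are bounded, only this truncated quantity affects the next iteration. Section~\ref{sec3} carries out this argument for the discrete scheme.

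\section{Convergence analysis}\label{sec3}

Section~\ref{sec31} states the assumptions and the auxiliary estimates. Section~\ref{sec32} proves the gradient estimate. Section~\ref{sec33} applies it to the fields, and Section~\ref{sec34} to the processes.

\subsection{Preliminaries}\label{sec31}

We write $d=d_1$ and use $|\cdot|$ for the Euclidean and Frobenius norms. The horizon $T>0$ and a constant $K\ge1$ are fixed and arbitrary.

\begin{assumption}\label{ass:lip}
Each $\phi\in\{b,\sigma,f\}$ satisfies
\[
|\phi(t,x,y,z)-\phi(t',x',y',z')|\le K\bigl(|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\bigr).
\]
\end{assumption}

\begin{assumption}\label{ass:ell}
We have $|b|\le K$, $|\sigma|\le K$, and $\sigma\sigma^\top\ge K^{-1}I$.
\end{assumption}

\begin{assumption}\label{ass:field}
There are functions $u,v$ on $[0,T]\times\R^d$, with $u$ differentiable in $x$, such that $u(T,\cdot)=g$, $v=\nabla u\,\sigma(t,x,u,v)$, and each $\phi\in\{u,\nabla u,v\}$ satisfies
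\[
|\phi(t,x)-\phi(t',x')|\le K\bigl(|t-t'|^{1/2}+|x-x'|\bigr).
\]
For every initial time and state, \eqref{eq:fbsde} has a square-integrable solution with $Y_s=u(s,X_s)$ and $Z_s=v(s,X_s)$.
\end{assumption}

\begin{assumption}\label{ass:kappa}
There is $\kappa\in[0,1)$ such that, for all arguments,
\[
\bigl|\nabla u(t,x)\bigl(\sigma(t,x,y,z)-\sigma(t,x,y,z')\bigr)\bigr|\le\kappa|z-z'|.
\]
\end{assumption}

\begin{remark}[Scope of the assumptions]
Suppose that $\sigma=\sigma(t,x,y)$. Then Assumption~\ref{ass:kappa} holds with $\kappa=0$. Under the smoothness and boundedness hypotheses of the four-step scheme \cite[Chapter~4]{MY}, system \eqref{eq:pde} has, for every $T$, a solution with $\partial_tu$, $\nabla u$, and $\nabla^2u$ bounded. This implies Assumption~\ref{ass:field}, so no smallness condition of any kind remains in that case.

If Assumption~\ref{ass:ell} holds only for $y$ and $z$ in closed convex sets containing the values of $u$ and $v$, one may compose $b$ and $\sigma$ with the projections onto these sets. This leaves the fields unchanged, and our results then apply to the truncated scheme. For instance, Example~1 of \cite{HO} is covered in this way for all horizons and coupling strengths.
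\end{remark}

Constants $C$ may depend on $K,T,d_1,d_2,d_3$ and on the parameters fixed in the statement at hand. They never depend on $h\in(0,1)$, on $x_0$, on the iteration index, or on the inputs. We put $u_i=u(t_i,\cdot)$, $v_i=v(t_i,\cdot)$, and $\bu=(u_i,v_i)_{0\le i<N}$. We also put $\bar\sigma(t,x)=\sigma(t,x,u(t,x),v(t,x))$, and define $\bar b,\bar f$ in the same way. These three functions are Lipschitz in $x$ and $1/2$-H\"older in $t$. We extend $\bar\sigma$ constantly in time outside $[0,T]$ and write $\bar\sigma_i=\bar\sigma(t_i,\cdot)$ for $i\in\mathbb Z$.

Let $\G=\mathbb Z\times\R^d$, with the measure $\mu$ given by $\int\phi\dd\mu=h\sum_i\int\phi_i(x)\dd x$. For $\bx=(i,x)\in\G$, the cylinders
\[
Q_r(\bx)=\{(j,y):|t_j-t_i|\le r^2,\ |y-x|\le r\}
\]
are the closed balls of a metric. For $r\ge\sqrt h$, the measure $\mu(Q_r)$ is comparable to $r^{d+2}$. We denote the $\mu$-average over $Q$ by $\langle\cdot\rangle_Q$, fix the exponent
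\[
p=4d+8,
\]
and define
\[
\|\phi\|_q=\sup_{\bx\in\G}\|\phi\|_{L^q(Q_1(\bx),\mu)},\qquad
\cM_r\phi(\bx)=\sup_{s\ge r}\bigl\langle|\phi|^p\bigr\rangle_{Q_s(\bx)}^{1/p}.
\]
The symbol $\|\phi\|_\infty$ denotes the supremum over all points. Functions defined for $0\le i<N$ are extended by zero unless stated otherwise, and $\phi^{[t]}_i=\phi_i\mathbf 1_{\{t\le t_i<T\}}$. We have
\begin{equation}\label{eq:maximal}
\cM_r\phi\le Cr^{-(d+2)/q}\|\phi\|_q\quad(q\ge p,\ \sqrt h\le r\le1),
\qquad
\|\cM_{\sqrt h}\phi\|_q\le C\|\phi\|_q\quad(q>p).
\end{equation}
The first bound follows from Jensen's inequality, after covering large cylinders by unit ones. The second follows from the first for radii above one, and from the Hardy--Littlewood maximal theorem for the remaining radii. We measure the distance between inputs by
\[
\cD_q(\ba,\tilde\ba)=\bigl\|\bigl(|\varphi-\tilde\varphi|+|\xi-\tilde\xi|\bigr)\wedge1\bigr\|_q.
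\]
Note that $\cD_q\le C$ for all pairs of inputs.

An \emph{admissible chain} is a chain \eqref{eq:chain} with arbitrary Borel coefficients $b_i,\sigma_i$, $i\in\mathbb Z$, that obey the bounds of Assumption~\ref{ass:ell}. For this purpose we take $W$ to be two-sided. The associated operators \eqref{eq:operators} satisfy Bessel's inequality
\begin{equation}\label{eq:bessel}
|P_i\phi|^2+h|\cZ_i\phi|^2\le P_i|\phi|^2.
\end{equation}
On bounded time intervals we also have $\E|X^\pi_k-X^\pi_j|^4\le C|t_k-t_j|^2$, which we use without comment. The following proposition contains all that we need about occupation measures. It is derived from known results in Appendix~\ref{app:occupation}.

\begin{proposition}[Occupation measures of admissible chains]\label{prop:occ}
Let $X^\pi$ be an admissible chain started from $X^\pi_j=y$, let $\bx=(i,x)\in\G$, and let $\phi$ be a Borel function on $\G$.
\begin{enumerate}[label=(\roman*)]
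\item If $\sqrt h\le r\le1\vee\sqrt T$ and $(j,y)\in Q_r(\bx)$, then
\[
h\sum_{k>j,\ t_k\le t_i+r^2}\E|\phi_k(X^\pi_k)|^2\le Cr^2\bigl(\cM_r\phi(\bx)\bigr)^2.
\]
\item There is $\gamma=\gamma(d,K)\ge1$ with the following property. If $\sqrt h\le r\le1$, $n=\lfloor r^2/h\rfloor$, $(j,y)=(i-3n-2,x)$, and $0\le\phi\le1$, then
\[
r^2\langle\phi\rangle_{Q_r(\bx)}^{\gamma}\le Ch\sum_{|k-i|\le n}\E\phi_k(X^\pi_k).
\]
\item Let $\varsigma$ be a constant matrix with $|\varsigma|\le K$ and $\varsigma\varsigma^\top\ge K^{-1}I$. Let $n\ge1$, $nh\le1$, and
\[
\omega^2=nh+\frac1n\sum_{k=j}^{j+n-1}\E|\sigma_k(X^\pi_k)-\varsigma|^2.
\]
If $|\phi_k(y')|\le1+|y'-y|^2/(nh)$ for all $k,y'$, then
\[
\biggl|\frac1n\sum_{k=j+1}^{j+n}\Bigl(\E\phi_k(X^\pi_k)-\E\phi_k(y+\varsigma W_{t_k-t_j})\Bigr)\biggr|\le C\omega^{1/4}.
\]
\end{enumerate}
\end{proposition}

The next lemma is the usual stability estimate for a backward Euler step; compare \cite{BZ,HO}.

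\begin{lemma}[Backward stability]\label{lem:stability}
Consider an admissible chain and bounded Borel functions $e_0,\ldots,e_N$ with $e_N=0$. Put $w_k=\cZ_ke_{k+1}$, and suppose that $|e_k-P_ke_{k+1}|\le Lh(\chi_k+|e_k|+|w_k|)$ for a constant $L$ and Borel functions $\chi_k\ge0$. If $h$ is small in terms of $L$, then the chain started from $X^\pi_i=x$ satisfies
\[
|e_i(x)|^2+h\sum_{k=i}^{N-1}\E|w_k(X^\pi_k)|^2\le Ch\sum_{k=i}^{N-1}\E\chi_k(X^\pi_k)^2.
\]
\end{lemma}

\begin{proof}
We have $|e_k|^2\le|P_ke_{k+1}|^2+2e_k\cdot(e_k-P_ke_{k+1})$. By \eqref{eq:bessel} and Young's inequality,
\[
(1-Ch)|e_k|^2+\tfrac h2|w_k|^2\le P_k|e_{k+1}|^2+h\chi_k^2.
\]
Evaluate at $X^\pi_k$, take expectations, and iterate.
\end{proof}

We can now state the discrete form of \eqref{eq:model}. Its proof is in Appendix~\ref{app:consistency}.

\begin{lemma}[Error of one iteration]\label{lem:consistency}
Let Assumptions~\ref{ass:lip}--\ref{ass:field} hold, and let $h$ be sufficiently small. For every input $\ba=(\varphi,\xi)$, the output $(\Phi,\psi)=F^\pi\ba$ is well defined. Put
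\[
e_i=\Phi_i-u_i,\qquad w_i=\cZ_ie_{i+1},\qquad \delta_i=\bigl(|\varphi_i-u_i|+|\xi_i-v_i|\bigr)\wedge1.
\]
Then $e$ is bounded, and for $0\le i<N$,
\begin{gather}
|b_i-\bar b(t_i,\cdot)|+|\sigma_i-\bar\sigma_i|\le C\delta_i,\label{eq:coef}\\
|\psi_i-v_i-w_i-\nabla u_i\,(\sigma_i-\bar\sigma_i)|\le C\sqrt h,\label{eq:zerror}\\
|e_i-P_ie_{i+1}|\le Ch\bigl(\delta_i+|e_i|+|w_i|+\sqrt h\bigr).\label{eq:yerror}
\end{gather}
Moreover, the chain started from $X^\pi_i=x$ satisfies
\begin{equation}\label{eq:energy}
|e_i(x)|^2+h\sum_{k=i}^{N-1}\E\bigl[|w_k(X^\pi_k)|^2+\delta_k(X^\pi_k)^2\bigr]\le C\bigl(\|\delta^{[t_i]}\|_p^2+h\bigr).
\end{equation}
\end{lemma}

\subsection{Oscillation and gradient bounds}\label{sec32}

In this subsection, Assumptions~\ref{ass:lip}--\ref{ass:field} are in force, but they are used only through the bounds and the continuity of $\bar\sigma$. Fix $L\ge1$. An \emph{error system} consists of an admissible chain, Borel functions $e:\G\to\R^{d_2}$ and $\delta:\G\to[0,1]$, and a number $\varepsilon<\infty$ such that, with $w_i=\cZ_ie_{i+1}$,
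\begin{equation}\label{eq:system}
\begin{gathered}
|e_i-P_ie_{i+1}|\le Lh(\delta_i+|w_i|+\varepsilon),\qquad
|\sigma_i-\bar\sigma_i|\le L(\delta_i+\sqrt h)\qquad(i\in\mathbb Z),\\
\|e\|_\infty+\sqrt h\,\|\delta\|_\infty\le\varepsilon.
\end{gathered}
\end{equation}
All constants below may depend on $L$, but not on the error system. Gaussian steps have unbounded range, so we measure oscillations with a weight. For $\bx=(i,x)$, let
\[
[\phi]_{\bx,r}=\sup_{|t_j-t_i|\le r^2,\ y\in\R^d}\frac{|\phi_j(y)|}{(1+|y-x|/r)^2},
\qquad
\osc(\bx,r)=\inf_{c\in\R^{d_2}}[e-c]_{\bx,r}.
\]
Both quantities are nondecreasing in $r$, and $\osc\le\varepsilon$. Since $\cZ_i$ annihilates constants,
\begin{equation}\label{eq:wosc}
|w_i(x)|\le Ch^{-1/2}\osc(\bx,\sqrt h).
\end{equation}

\begin{lemma}[Local energy estimate]\label{lem:local}
There is $R_1\in(0,1]$ such that the following holds for every error system. Let $\sqrt h\le r\le R_1$, $\bx=(i,x)$, $J=i+\lfloor r^2/h\rfloor$, and
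\[
\Theta_r=r^2\cM_r\delta(\bx)+(r^2+\sqrt h)\varepsilon.
\]
For the chain started at any $(j,y)\in Q_r(\bx)$, and with $G_k=e_k-P_ke_{k+1}$,
\[
\begin{gathered}
S\coloneqq\Bigl(h\sum_{k=j}^{J-1}\E|w_k(X^\pi_k)|^2\Bigr)^{1/2}\le C\bigl(\osc(\bx,r)+\Theta_r\bigr),\\
\E\sum_{k=j}^{J-1}|G_k(X^\pi_k)|\le C\bigl(r\osc(\bx,r)+\Theta_r\bigr).
\end{gathered}
\]
\end{lemma}

\begin{proof}
The quantity $S$ is finite because $e$ is bounded. We have $t_J-t_j\le2r^2$ and $h\delta_j(y)\le\sqrt h\,\varepsilon$. Applying Cauchy--Schwarz in $k$, and Proposition~\ref{prop:occ}(i) to the terms $\delta_k$ with $k>j$, we obtain
\begin{equation}\label{eq:Gsum}
\Bigl\|\sum_{k=j}^{J-1}|G_k(X^\pi_k)|\Bigr\|_{L^2(\mathbb P)}\le C(\Theta_r+rS).
\end{equation}
Next,
\[
e_J(X^\pi_J)-e_j(y)+\sum_{k=j}^{J-1}G_k(X^\pi_k)
=\sum_{k=j}^{J-1}\bigl(e_{k+1}(X^\pi_{k+1})-P_ke_{k+1}(X^\pi_k)\bigr).
\]
The terms on the right are martingale differences. By \eqref{eq:bessel}, their sum has $L^2$-norm at least $S$. The $L^2$-norm of $e_J(X^\pi_J)-e_j(y)$ is at most $C\osc(\bx,r)$. Hence $S\le C(\osc(\bx,r)+\Theta_r+rS)$. For small $R_1$ we absorb the last term, and then use \eqref{eq:Gsum} again.
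\end{proof}

The next lemma gives a Lipschitz bound at all scales above which the averages of $\delta$ are small. It requires nothing at finer scales.

\begin{lemma}[Lipschitz bound above a stopping scale]\label{lem:lipschitz}
There are $\delta_*\in(0,1)$ and $R_0\in(0,R_1/3]$ such that every error system satisfies
\[
\osc(\bx,r)\le Cr\Bigl(\frac\varepsilon R+R\,\cM_r\delta(\bx)\Bigr)
\qquad\text{whenever }\sqrt h\le r\le R\le R_0\text{ and }\cM_r\delta(\bx)\le\delta_*.
\]
\end{lemma}

\begin{proof}
Translate so that $\bx=(0,0)$, omit $\bx$ from the notation, and let $\varsigma$ be the value of $\bar\sigma$ at this point. Let $\theta\in(0,1/2]$ and $\Lambda\ge2$, to be chosen.

\medskip\noindent\textit{Part 1: Improvement at one scale.}
Let $\max\{r,\Lambda\sqrt h\}\le s\le R$, let $\ell$ be an affine function of the space variable, and put $\phi=e-\ell$ and $E=[\phi]_s$. The set $\mathcal J=\{k:s^2/2\le t_k\le s^2\}$ has at least $s^2/(4h)$ elements. For $|t|\le s^2/4$ and $|y|\le s$, define
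\[
H(t,y)=\frac1{|\mathcal J|}\sum_{k\in\mathcal J}\E\phi_k(y+\varsigma W_{t_k-t}).
\]
Here $s^2/4\le t_k-t\le5s^2/4$, so differentiation of the Gaussian density gives
\begin{equation}\label{eq:H}
|H|+s|\nabla H|+s^2|\nabla^2H|+s^2|\partial_tH|\le CE.
\end{equation}

Start the chain at $(j,y)$, where $|t_j|\le s^2/4$ and $|y|\le s$. For $k\in\mathcal J$ we have
\[
e_j(y)-\E e_k(X^\pi_k)=\E\sum_{l=j}^{k-1}G_l(X^\pi_l),
\qquad
|\ell(y)-\E\ell(X^\pi_k)|\le2Ks^2|\nabla\ell|.
\]
Since $\osc(s)\le E+s|\nabla\ell|$, Lemma~\ref{lem:local} yields
\[
|\phi_j(y)-\E\phi_k(X^\pi_k)|\le C\bigl(sE+s^2|\nabla\ell|+\Theta_s\bigr).
\]
We average over $k\in\mathcal J$ and apply Proposition~\ref{prop:occ}(iii) to a multiple of $\phi_k\mathbf 1_{\{k\in\mathcal J\}}$, with $n=\lfloor s^2/h\rfloor-j$. Both $n$ and $|\mathcal J|$ are comparable to $s^2/h$. By \eqref{eq:system}, the continuity of $\bar\sigma$, and Proposition~\ref{prop:occ}(i),
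\[
\omega^2\le C\bigl(s^2+n^{-1}+(\cM_s\delta)^2\bigr)\le C\omega_*^2,
\qquad \omega_*\coloneqq R_0+\Lambda^{-1}+\delta_*.
\]
The term $n^{-1}$ accounts for the index $k=j$. Therefore
\begin{equation}\label{eq:phiH}
|\phi_j(y)-H(t_j,y)|\le C\bigl(\omega_*^{1/4}E+s^2|\nabla\ell|+\Theta_s\bigr).
\end{equation}

Set $\ell'(y)=\ell(y)+H(0,0)+\nabla H(0,0)y$, and let $|t_j|\le\theta^2s^2$. For $|y|\le s$, \eqref{eq:H} gives
\[
|H(t_j,y)-(\ell'-\ell)(y)|\le CE(\theta^2+|y|^2/s^2).
\]
For $|y|>s$, we have directly $|\phi_j(y)|+|(\ell'-\ell)(y)|\le CE|y|^2/s^2$. Since $\theta^2+|y|^2/s^2\le\theta^2(1+|y|/(\theta s))^2$, these bounds and \eqref{eq:phiH} imply
\[
[e-\ell']_{\theta s}\le C_1(\theta^2+\omega_*^{1/4})E+C_1\bigl(s^2|\nabla\ell|+\Theta_s\bigr),
\qquad
|\nabla\ell'-\nabla\ell|\le C_1E/s.
\]
The constant $C_1$ does not depend on $\theta,\Lambda,R_0,\delta_*$. We first choose $\theta$ with $C_1\theta\le1/4$, and then $\Lambda,R_0,\delta_*$ with $C_1\omega_*^{1/4}\le\theta/4$. The coefficient of $E$ in the first inequality is then at most $\theta/2$.

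\medskip\noindent\textit{Part 2: Iteration over scales.}
Put $s_k=\theta^kR$. Let $l$ be the largest index with $s_l\ge\max\{r,\Lambda\sqrt h\}$, or $l=0$ if there is none. In both cases $r\le s_l\le\Lambda r/\theta$. Starting from $\ell_0=0$, Part~1 produces affine functions $\ell_1,\ldots,\ell_l$. Let
\[
\alpha_k=[e-\ell_k]_{s_k}/s_k,\qquad \Sigma=\sum_{k=0}^l\alpha_k.
\]
Then $\alpha_0\le\varepsilon/R$ and $|\nabla\ell_k|\le C_1\Sigma$. For $k<l$,
\[
\alpha_{k+1}\le\tfrac12\alpha_k+Cs_k(\Sigma+\cM_r\delta+\varepsilon)+C\varepsilon\sqrt h/s_k.
\]
The sums of $s_k$ and of $\sqrt h/s_k$ over $k<l$ are at most $2R$ and $1$, respectively. Hence
\[
\Sigma\le2\varepsilon/R+C(R\Sigma+R\cM_r\delta+\varepsilon).
\]
After decreasing $R_0$, we obtain $\Sigma\le C(\varepsilon/R+R\cM_r\delta)$. Finally,
\[
\osc(r)\le\osc(s_l)\le s_l(\alpha_l+|\nabla\ell_l|)\le Cr\Sigma.\qedhere
\]
\end{proof}

We come to the central estimate. Its first part makes no smallness assumption on $\delta$.

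\begin{theorem}[Truncated gradient estimate]\label{thm:gradient}
Let $p<q<\infty$ and $\eta>0$. There is a constant $C_\eta$, independent of $h$, such that every error system satisfies
\begin{equation}\label{eq:gradient}
\bigl\||w|\wedge1\bigr\|_q\le\eta\|\delta\|_q+C_\eta(\varepsilon+\sqrt h).
\end{equation}
If, in addition, $\|\cM_{\sqrt h}\delta\|_\infty\le\delta_*$, then
\begin{equation}\label{eq:gradientsup}
\|w\|_\infty+h^{-1/2}\sup_{\bx\in\G}\osc(\bx,\sqrt h)\le\eta\|\delta\|_\infty+C_\eta\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
Let $R\in(0,R_0]$, to be chosen in terms of $\eta$. The constants $C$ in this proof do not depend on $R$.

Under the additional hypothesis, we have $h^{-1/2}\osc(\bx,\sqrt h)\le C(\varepsilon/R+R\|\delta\|_\infty)$. This follows from Lemma~\ref{lem:lipschitz} if $\sqrt h\le R$, and from $\osc\le\varepsilon$ otherwise. Together with \eqref{eq:wosc}, it proves \eqref{eq:gradientsup}.

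We turn to \eqref{eq:gradient}. If $\varepsilon+\sqrt h>R^2$, its left-hand side is at most $CR^{-2}(\varepsilon+\sqrt h)$. We may thus assume that $\varepsilon+\sqrt h\le R^2$.

\medskip\noindent\textit{Part 1: Smallness in measure.}
We claim that, for $r\ge\sqrt h$,
\begin{equation}\label{eq:measure}
\bigl\langle(|w|\wedge1)^2\bigr\rangle_{Q_r(\bx)}\le CR^{2/\gamma}
\qquad\text{if }r\ge R/3\ \text{ or }\ \cM_{3r}\delta(\bx)\le\delta_*.
\end{equation}
Suppose first that $r\le R$. Then $\osc(\bx,3r)\le CrR$. For $r<R/3$ this follows from Lemma~\ref{lem:lipschitz}, and for $r\ge R/3$ from $\osc\le R^2$. Also $\Theta_{3r}\le CrR$. With $n=\lfloor r^2/h\rfloor$, the point $(i-3n-2,x)$ belongs to $Q_{3r}(\bx)$. We start the chain there, and apply Proposition~\ref{prop:occ}(ii) and then Lemma~\ref{lem:local} with radius $3r$. This gives
\[
r^2\bigl\langle(|w|\wedge1)^2\bigr\rangle_{Q_r(\bx)}^\gamma\le CS^2\le Cr^2R^2,
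\]
which is the claim. For $r>R$, cover $Q_r(\bx)$ by $C(r/R)^{d+2}$ cylinders of radius $R$.

\medskip\noindent\textit{Part 2: The covering argument.}
By \eqref{eq:maximal}, there is $c_0>0$ such that $\|\delta\|_q<c_0$ implies $\cM_1\delta\le\delta_*$ everywhere. If $\|\delta\|_q\ge c_0$, then \eqref{eq:measure} with $r=1$ gives $\||w|\wedge1\|_q\le CR^{2/(\gamma q)}\|\delta\|_q$. Assume from now on that $\|\delta\|_q<c_0$, and put
\[
\mathcal B=\{\bx\in\G:\cM_{\sqrt h}\delta(\bx)>\delta_*\}.
\]
Outside $\mathcal B$, Lemma~\ref{lem:lipschitz} and \eqref{eq:wosc} give $|w|\le C(\varepsilon/R+R\cM_{\sqrt h}\delta)$. By \eqref{eq:maximal},
\begin{equation}\label{eq:good}
\|w\mathbf 1_{\G\setminus\mathcal B}\|_q\le C\varepsilon/R+CR\|\delta\|_q.
\end{equation}

For $\bx\in\mathcal B$, the radii $r\ge\sqrt h$ with $\langle\delta^p\rangle_{Q_r(\bx)}>\delta_*^p$ form a nonempty subset of $[\sqrt h,1)$. Choose such a radius $r(\bx)$ that exceeds half of their supremum. Then
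\[
\cM_{2r(\bx)}\delta(\bx)\le\delta_*,\qquad
\mu\bigl(Q_{r(\bx)}(\bx)\bigr)\le\delta_*^{-q}\int_{Q_{r(\bx)}(\bx)}\delta^q\dd\mu,
\]
where the second bound uses Jensen's inequality. Fix $\bx_0\in\G$. Vitali's lemma provides countably many points $\bx_k\in\mathcal B\cap Q_1(\bx_0)$, $k\ge1$, with radii $r_k=r(\bx_k)$, such that the cylinders $Q_{r_k}(\bx_k)$ are disjoint and the cylinders $Q_{5r_k}(\bx_k)$ cover $\mathcal B\cap Q_1(\bx_0)$. The disjoint cylinders lie in $Q_2(\bx_0)$, and \eqref{eq:measure} applies to each enlarged one. Hence
\[
\int_{\mathcal B\cap Q_1(\bx_0)}(|w|\wedge1)^q\dd\mu
\le CR^{2/\gamma}\sum_k\mu\bigl(Q_{r_k}(\bx_k)\bigr)
\le CR^{2/\gamma}\int_{Q_2(\bx_0)}\delta^q\dd\mu
\le CR^{2/\gamma}\|\delta\|_q^q.
\]
Together with \eqref{eq:good}, this shows that in all cases
\[
\bigl\||w|\wedge1\bigr\|_q\le C\bigl(R+R^{2/(\gamma q)}\bigr)\|\delta\|_q+CR^{-2}(\varepsilon+\sqrt h).
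\]
Choosing $R$ small proves \eqref{eq:gradient}.
\end{proof}

\subsection{Convergence of the Markovian iteration}\label{sec33}

We first show that one iteration moves every input towards the exact fields, up to the discretization error.

\begin{theorem}[Global contraction]\label{thm:contraction}
Let Assumptions~\ref{ass:lip}--\ref{ass:kappa} hold, and fix $\rho\in(\kappa,1)$ and $q\in(p,\infty)$. There are $h_0,C>0$ such that, for every $h\le h_0$, there is a pseudometric $\bd$ on inputs with $C^{-1}\cD_q\le\bd\le C\cD_q$ and
\begin{equation}\label{eq:contraction}
\bd(F^\pi\ba,\bu)\le\rho\,\bd(\ba,\bu)+C\sqrt h\qquad\text{for every input }\ba.
\end{equation}
Consequently, for every initial input $\ba^0$, the iterates \eqref{eq:iteration} satisfy
\begin{equation}\label{eq:fields}
\|u^{\pi,m}-u\|_\infty+\cD_q(\ba^m,\bu)\le C(\rho^m+\sqrt h),\qquad m\ge1.
\end{equation}
\end{theorem}

\begin{proof}
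Put $\kappa'=(\kappa+\rho)/2$ and $A=2K^2/\kappa'\ge2$. The operator norm of $\nabla u$ is at most $K$, so $|\nabla u\,\sigma|\le K^2$. Changing first $y$ and then $z$, and omitting the arguments $(t,x)$, we find
\begin{equation}\label{eq:algebraic}
\begin{aligned}
\bigl|\nabla u\,\bigl(\sigma(y,z)-\sigma(y',z')\bigr)\bigr|
&\le\min\{K^2|y-y'|,2K^2\}+\min\{\kappa|z-z'|,2K^2\}\\
&\le\kappa'\bigl(A(|y-y'|\wedge A)+|z-z'|\wedge A\bigr).
\end{aligned}
\end{equation}
For $\lambda>0$, to be chosen, define
\begin{equation}\label{eq:metric}
\begin{aligned}
D_t(\ba,\tilde\ba)&=A\bigl\|(|\varphi-\tilde\varphi|\wedge A)^{[t]}\bigr\|_q+\bigl\|(|\xi-\tilde\xi|\wedge A)^{[t]}\bigr\|_q,\\
\bd(\ba,\tilde\ba)&=\sup_{0\le t\le T}e^{-\lambda(T-t)}D_t(\ba,\tilde\ba).
\end{aligned}
\end{equation}
This pseudometric is comparable to $\cD_q$, and $D_t=0$ for $t\ge T$.

Fix an input $\ba$ and use the notation of Lemma~\ref{lem:consistency}. By \eqref{eq:zerror} and \eqref{eq:algebraic},
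\begin{equation}\label{eq:pointwise}
|\psi_i-v_i|\le|w_i|+\kappa'\bigl(A(|\varphi_i-u_i|\wedge A)+|\xi_i-v_i|\wedge A\bigr)+C\sqrt h.
\end{equation}
For $t\in[0,T]$, we localize to the indices with $t\le t_i<T$ as follows. At all other $i\in\mathbb Z$, set $b_i=0$ and $\sigma_i=\bar\sigma_i$. Set $e_i=0$ for $i\ge N$, and redefine $e_i=P_ie_{i+1}$ recursively for $t_i<t$. Replace $\delta$ by $\delta^{[t]}$. These changes preserve $e_i$ and $w_i$ for $t\le t_i<T$, and the new function $e$ has supremum $\|e^{[t]}\|_\infty$. By \eqref{eq:coef}, \eqref{eq:yerror}, and \eqref{eq:energy}, we obtain an error system with a fixed constant $L$ and
\begin{equation}\label{eq:eps}
\varepsilon=C\bigl(\|\delta^{[t]}\|_p+\sqrt h\bigr).
\end{equation}

Write $D_t=D_t(\ba,\bu)$, and note that $\|\delta^{[t]}\|_q\le D_t$. We truncate \eqref{eq:pointwise} at $A$, use $|w|\wedge A\le A(|w|\wedge1)$, and apply \eqref{eq:gradient}. Since also $\|e^{[t]}\|_q\le C\varepsilon$, we get
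\[
D_t(F^\pi\ba,\bu)\le(\kappa'+A\eta)D_t+C_\eta\bigl(\|\delta^{[t]}\|_p+\sqrt h\bigr).
\]
For $\tau>0$, split the time range at $t+\tau$. H\"older's inequality gives
\[
\|\delta^{[t]}\|_p\le C(\tau+h)^{1/p-1/q}D_t+CD_{t+\tau}.
\]
It follows that
\[
\bd(F^\pi\ba,\bu)\le\bigl(\kappa'+A\eta+C_\eta(\tau+h)^{1/p-1/q}+C_\eta e^{-\lambda\tau}\bigr)\bd(\ba,\bu)+C_\eta\sqrt h.
\]
Choose $\eta$ small, then $\tau$ and $h_0$ small, and finally $\lambda$ large, so that the bracket is at most $\rho$. This proves \eqref{eq:contraction}. Since $\bd(\ba^0,\bu)\le C$ for every input, iteration gives the bound on $\cD_q$ in \eqref{eq:fields}. The uniform bound on $u^{\pi,m}-u$ then follows from \eqref{eq:energy}, applied to the input $\ba^{m-1}$.
\end{proof}

The term $\sqrt h$ disappears when the iterates are compared with the discrete fixed point.

\begin{theorem}[Geometric convergence of the Markovian iteration]\label{thm:fixed}
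Let Assumptions~\ref{ass:lip}--\ref{ass:kappa} hold, and fix $\rho\in(\kappa,1)$ and $q\in(p,\infty)$. There are $h_0,C>0$ such that, for $h\le h_0$, the map $F^\pi$ has exactly one fixed point $\ba^\pi=(u^\pi,v^\pi)$ among all inputs, and
\[
\|u^\pi-u\|_\infty+\|v^\pi-v\|_\infty\le C\sqrt h.
\]
For every initial input and every $m\ge1$,
\begin{equation}\label{eq:fixedrate}
\|u^{\pi,m}-u^\pi\|_\infty+\cD_q(\ba^m,\ba^\pi)\le C\rho^m.
\end{equation}
If $\rho^m\le\sqrt h$, then also $\|v^{\pi,m}-v^\pi\|_\infty\le C\rho^m$.
\end{theorem}

\begin{proof}
Let $m_h$ be the least integer with $\rho^{m_h}\le\sqrt h$. We decrease $h_0$ as needed.

\medskip\noindent\textit{Part 1: Entry into a uniform neighborhood of $\bu$.}
Choose $\rho_1\in(\kappa,\rho)$, define $\alpha\in(0,1)$ by $\rho_1^{1-\alpha}=\rho$, and take $q_1>\max\{p,(d+2)/\alpha\}$. Apply Theorem~\ref{thm:contraction} with $(\rho_1,q_1)$, and let $\kappa'<\rho_1$ and $A$ be the constants from its proof. Let $\delta^m$ be the function $\delta$ of Lemma~\ref{lem:consistency} for the input $\ba^m$.

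For $m\ge m_1\coloneqq\lceil\alpha m_h\rceil$, we have $\rho_1^m\le h^{\alpha/2}$. By \eqref{eq:maximal} and \eqref{eq:fields},
\[
\|\cM_{\sqrt h}\delta^m\|_\infty\le Ch^{\alpha/2-(d+2)/(2q_1)}\le\delta_*.
\]
Thus \eqref{eq:gradientsup} applies to the error system localized at $t=0$, for which $\varepsilon\le C(\rho_1^m+\sqrt h)$. Put $\beta_m=\||v^{\pi,m}-v|\wedge A\|_\infty$. Using \eqref{eq:pointwise} and \eqref{eq:fields}, we obtain
\[
\beta_{m+1}\le(\kappa'+\eta)\beta_m+C_\eta(\rho_1^m+\sqrt h),\qquad m\ge m_1.
\]
Choose $\eta$ with $\kappa'+\eta<\rho_1$. Then $\beta_m\le C(\rho_1^{m-m_1}+\sqrt h)$. For $m\ge m_h$, we have $\rho_1^{m-m_1}\le\rho^{m_h}/\rho_1$, so $\beta_m\le C\sqrt h<A$. Hence there is $C_*$, independent of $h$ and $\ba^0$, such that
\begin{equation}\label{eq:entry}
\ba^m\in\mathcal R\coloneqq\bigl\{(\varphi,\xi):\|\varphi-u\|_\infty+\|\xi-v\|_\infty\le C_*\sqrt h\bigr\}\qquad\text{for all }m\ge m_h.
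\end{equation}

\medskip\noindent\textit{Part 2: Comparison of two inputs in $\mathcal R$.}
Let $\ba,\tilde\ba\in\mathcal R$, and mark the objects associated with $\tilde\ba$ by a tilde. Its error system has $\|\tilde\delta\|_\infty+\tilde\varepsilon\le C\sqrt h$, by \eqref{eq:eps}. Therefore \eqref{eq:gradientsup} bounds its oscillation at scale $\sqrt h$ by $Ch$. Combined with Assumption~\ref{ass:field}, this gives, for each fixed $(i,x)$ with $0\le i<N$,
\[
\tilde\Phi_{i+1}(y)=c+\nabla u_i(x)(y-x)+\mathcal E(y),\qquad |\mathcal E(y)|\le C(h+|y-x|^2).
\]
We treat the remainder with the Gaussian smoothing representation of \cite{HO}. Let $\mathcal H(\zeta,a)$ be the expectation of $\mathcal E(x+\sqrt h\,U)$ for $U\sim\mathcal N(\zeta,a)$. At $\zeta=\sqrt h\,b_i(x)$ and $a=\sigma_i(x)\sigma_i(x)^\top$, we have
\[
P_i\mathcal E(x)=\mathcal H(\zeta,a),\qquad \cZ_i\mathcal E(x)=h^{-1/2}\nabla_\zeta\mathcal H(\zeta,a)\,\sigma_i(x),
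\]
and likewise for $\tilde P_i$ and $\tilde\cZ_i$. Differentiating the density shows that the first and second derivatives of $\mathcal H$ are bounded by $Ch$ on the convex set $\{|\zeta|\le K,\ K^{-1}I\le a\le K^2I\}$. With $\hat\delta=|\varphi-\tilde\varphi|+|\xi-\tilde\xi|$, we conclude that
\[
|(P_i-\tilde P_i)\tilde\Phi_{i+1}|\le Ch\hat\delta_i,\qquad
|(\cZ_i-\tilde\cZ_i)\tilde\Phi_{i+1}-\nabla u_i(\sigma_i-\tilde\sigma_i)|\le C\sqrt h\,\hat\delta_i.
\]
Put $\hat e=\Phi-\tilde\Phi$ and $\hat w_i=\cZ_i\hat e_{i+1}$. Subtracting the two backward recursions gives
\begin{equation}\label{eq:difference}
\begin{gathered}
|\psi_i-\tilde\psi_i-\hat w_i-\nabla u_i(\sigma_i-\tilde\sigma_i)|\le C\sqrt h\,\hat\delta_i,\\
|\hat e_i-P_i\hat e_{i+1}|\le Ch(\hat\delta_i+|\hat e_i|+|\hat w_i|).
\end{gathered}
\end{equation}
Moreover, $|\sigma_i-\bar\sigma_i|\le C\sqrt h$. Localizing at time $t$ as before, we obtain an error system for $(\hat e,\hat\delta)$, with a new constant $L$ and
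\[
\varepsilon=\|\hat e^{[t]}\|_\infty+\sqrt h\,\|\hat\delta^{[t]}\|_\infty.
\]
For small $h$, the bound $\hat\delta\le2C_*\sqrt h$ is below the threshold $\delta_*$ for this $L$.

Define $D_t$ and $\bd_\infty$ by \eqref{eq:metric}, using the supremum norm and a new $\lambda$. Write $D_t=D_t(\ba,\tilde\ba)$. Lemma~\ref{lem:stability} with $\chi=\hat\delta$ gives
\[
\varepsilon\le C(\tau+h)^{1/2}D_t+CD_{t+\tau}.
\]
By \eqref{eq:difference}, \eqref{eq:algebraic}, and \eqref{eq:gradientsup},
\[
D_t(F^\pi\ba,F^\pi\tilde\ba)\le(\kappa'+\eta)D_t+C_\eta\varepsilon.
\]
Choosing $\eta$, $\tau$, $h_0$, and $\lambda$ in the same order as before, we obtain
\begin{equation}\label{eq:supcontraction}
\bd_\infty(F^\pi\ba,F^\pi\tilde\ba)\le\rho\,\bd_\infty(\ba,\tilde\ba),\qquad \ba,\tilde\ba\in\mathcal R.
\end{equation}

\medskip\noindent\textit{Part 3: The fixed point.}
On $\mathcal R$, the metric $\bd_\infty$ is complete and comparable to the uniform distance. By \eqref{eq:entry} and \eqref{eq:supcontraction}, every orbit converges to a fixed point in $\mathcal R$. Any fixed point is a constant orbit, so it belongs to $\mathcal R$ by \eqref{eq:entry}. It is therefore unique by \eqref{eq:supcontraction}. For $m\ge m_h$,
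\[
\|u^{\pi,m}-u^\pi\|_\infty+\|v^{\pi,m}-v^\pi\|_\infty\le C\rho^{m-m_h}\sqrt h\le C\rho^m.
\]
For $1\le m<m_h$ we have $\sqrt h<\rho^m$, and \eqref{eq:fixedrate} follows from \eqref{eq:fields}.
\end{proof}

\subsection{Convergence of the time discretization}\label{sec34}

Let $(X,Y,Z)$ be the solution from Assumption~\ref{ass:field} started at $x_0$. For the processes $(X^\pi,Y^\pi,\widehat Z^\pi)$ generated by an input $\ba$, define
\[
\Err(\ba)=\max_{0\le i<N}\E\Bigl[\sup_{t\in[t_i,t_{i+1}]}\bigl(|X_t-X^\pi_i|^2+|Y_t-Y^\pi_i|^2\bigr)\Bigr]
+\sum_{i=0}^{N-1}\E\int_{t_i}^{t_{i+1}}|Z_t-\widehat Z^\pi_i|^2\dd t.
\]
The error after $M$ iterations is thus $\Err(\ba^{M-1})$.

\begin{theorem}[Error of the generated processes]\label{thm:process}
Let Assumptions~\ref{ass:lip}--\ref{ass:field} hold, and let $q\in(p,\infty)$. For sufficiently small $h$ and every input $\ba$,
\[
\Err(\ba)\le C\bigl(h+\cD_q(\ba,\bu)^2\bigr).
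\]
\end{theorem}

\begin{proof}
Put $\Upsilon=h+\cD_q(\ba,\bu)^2$. The right-hand side of \eqref{eq:energy} is at most $C\Upsilon$. The process $X$ solves the SDE with coefficients $\bar b,\bar\sigma$, which are bounded, Lipschitz in space, and $1/2$-H\"older in time. By \eqref{eq:coef} and the It\^o isometry,
\[
\E|X_{t_k}-X^\pi_k|^2\le Ch\sum_{i<k}\bigl(\E|X_{t_i}-X^\pi_i|^2+\E\delta_i(X^\pi_i)^2+h\bigr).
\]
Gronwall's inequality and \eqref{eq:energy} bound the left-hand side by $C\Upsilon$. Since the expected squared oscillation of $X$ over one step is at most $Ch$, the forward error is at most $C\Upsilon$.

For the backward components, \eqref{eq:coef} and \eqref{eq:zerror} give
\[
|Y^\pi_i-u_i(X^\pi_i)|\le\|e\|_\infty,\qquad
|\widehat Z^\pi_i-v_i(X^\pi_i)|\le|w_i(X^\pi_i)|+C\delta_i(X^\pi_i)+C\sqrt h.
\]
These terms contribute at most $C\Upsilon$, by \eqref{eq:energy}. Finally, for $t\in[t_i,t_{i+1}]$, Assumption~\ref{ass:field} bounds $|Y_t-u_i(X^\pi_i)|$ and $|Z_t-v_i(X^\pi_i)|$ by $K(\sqrt h+|X_t-X^\pi_i|)$.
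\end{proof}

\begin{corollary}[Total discretization and iteration error]\label{cor:total}
Let Assumptions~\ref{ass:lip}--\ref{ass:kappa} hold, and fix $\rho\in(\kappa,1)$ and $q\in(p,\infty)$. There are $h_0,C>0$ such that, for all $h\le h_0$, all $x_0$, and all initial inputs, the iteration \eqref{eq:iteration} satisfies
\begin{equation}\label{eq:total}
\Err(\ba^{M-1})\le C\bigl(h+\rho^{2M}\bigr),\qquad M\ge1,
\end{equation}
and $\Err(\ba^\pi)\le Ch$. More generally, for any sequence of inputs $\ba^0,\ba^1,\ldots$,
\begin{equation}\label{eq:inexact}
\Err(\ba^{M-1})^{1/2}\le C\Bigl(\sqrt h+\rho^M+\sum_{m=1}^{M-1}\rho^{M-m}\cD_q(\ba^m,F^\pi\ba^{m-1})\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:contraction} and the triangle inequality,
\[
\bd(\ba^m,\bu)\le\rho\,\bd(\ba^{m-1},\bu)+C\sqrt h+C\cD_q(\ba^m,F^\pi\ba^{m-1}).
\]
Iterating and applying Theorem~\ref{thm:process} gives \eqref{eq:inexact}, of which \eqref{eq:total} is a special case. The bound for $\ba^\pi$ follows from Theorems~\ref{thm:fixed} and~\ref{thm:process}.
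\end{proof}

Estimate \eqref{eq:inexact} allows the intermediate fields to be replaced by approximations, such as regression estimates, without any continuity requirement. It does not itself bound the approximation errors, which are measured uniformly over unit cylinders.

Assumption~\ref{ass:kappa} entered the proof of Theorem~\ref{thm:contraction} only through \eqref{eq:pointwise}. Relaxing the update of the $Z$-field therefore gives convergence under a one-sided condition, which allows the Lipschitz constant of $\sigma$ in $z$ to be large.

\begin{corollary}[Relaxed iteration]\label{cor:relaxed}
Let Assumptions~\ref{ass:lip}--\ref{ass:field} hold. Suppose that, for some $\kappa_0\in[0,1)$ and all $(t,x,z)$,
\begin{equation}\label{eq:onesided}
\bigl[\nabla u\,\bigl(\sigma(t,x,u,z)-\sigma(t,x,u,v)\bigr)\bigr]:(z-v)\le\kappa_0|z-v|^2,
\end{equation}
where the fields are evaluated at $(t,x)$. Fix $0<\vartheta\le(1-\kappa_0)/(1+K^2)^2$, and let $\Pi$ be the projection onto $\{|z|\le K^2\}$. Replace the update in \eqref{eq:iteration} by
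\[
(\varphi,\xi)\longmapsto\bigl(\Phi,\ \Pi((1-\vartheta)\xi+\vartheta\psi)\bigr),\qquad(\Phi,\psi)=F^\pi(\varphi,\xi).
\]
Then, for every $\rho<1$ with $\rho>\kappa_\vartheta\coloneqq(1-\vartheta(1-\kappa_0))^{1/2}$, the bounds \eqref{eq:fields} and \eqref{eq:total} hold for all sufficiently small $h$ and all initial inputs.
\end{corollary}

\begin{proof}
We have $|v|\le K^2$, so $\Pi v=v$. After one step, the input satisfies $|\xi-v|\le2K^2$. Put $\zeta=\xi-v$ and $\Gamma=\nabla u\,(\sigma(t,x,u,\xi)-\bar\sigma)$. Then $|\Gamma|\le K^2|\zeta|$, and \eqref{eq:onesided} gives
\[
|\zeta+\vartheta(\Gamma-\zeta)|^2\le\bigl(1-2\vartheta(1-\kappa_0)+\vartheta^2(1+K^2)^2\bigr)|\zeta|^2\le\kappa_\vartheta^2|\zeta|^2.
\]
Define $\kappa'$ and $A$ as in the proof of Theorem~\ref{thm:contraction}, with $\kappa_\vartheta$ in place of $\kappa$. Since $|\zeta|\le A$ and $\Pi$ is nonexpansive, \eqref{eq:zerror} shows that the new $Z$-field satisfies \eqref{eq:pointwise}. The rest of that proof, and Theorem~\ref{thm:process}, apply unchanged.
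\end{proof}

\section{Examples}\label{sec4}

Both examples are analyzed exactly, with no sampling or regression. We write $\clip$ for the projection of $\R$ onto $[-1,1]$.

\subsection{Example 1: Sharpness of the rate}

Let $d_1=d_2=d_3=1$ and $0<\kappa\le1$, and take
\[
b=f=0,\qquad g(x)=x,\qquad\sigma(z)=2-\kappa\clip(z-2).
\]
Assumptions~\ref{ass:lip}--\ref{ass:field} hold with $u(t,x)=x$ and $v=2$. The map in Assumption~\ref{ass:kappa} has Lipschitz constant $\kappa$. For $m\ge1$, the scheme gives $u^{\pi,m}_i(x)=x$ and $v^{\pi,m}=\sigma(v^{\pi,m-1})$. From the usual initialization $v^{\pi,0}=0$, we obtain
\[
v^{\pi,m}=2-(-\kappa)^m,\qquad \Err(\ba^{M-1})\ge T\kappa^{2M},
\]
for every $h$ and $T$. Letting $h\to0$ shows that \eqref{eq:total} fails for every $\rho<\kappa$. For $\kappa=1$, the iteration has period two and does not converge. Condition \eqref{eq:onesided} holds with $\kappa_0=0$, so Corollary~\ref{cor:relaxed} still applies.

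\subsection{Example 2: A degenerate FBSDE}

Let $d_1=2$, $d_2=d_3=1$, and $0<\nu\le1$, and consider
\begin{equation}\label{eq:degenerate}
\mathrm dX^1_t=\mathrm dW_t,\qquad \mathrm dX^2_t=\nu\clip(Z_t)\dd t,\qquad X_0=0,\qquad Y_t=X^2_T-\int_t^TZ_s\dd W_s.
\end{equation}
The fields are $u(t,x)=x_2$ and $v=0$, so $Y_0=0$. All our assumptions hold, with $\kappa=0$, except for the lower bound on $\sigma\sigma^\top$. Nevertheless, the number of iterations needed in the worst case is at least of order $h^{-1/2}$, however small $\nu$ and $T$ are.

\begin{proposition}\label{prop:degenerate}
For \eqref{eq:degenerate}, let $h<1$ and $1\le M\le\nu T/(10\sqrt h)$. There is a Borel initial input, depending on $h$ and $M$, with $u^{\pi,0}=0$ and $|v^{\pi,0}|\le1$, such that $u_0^{\pi,M}(0)\ge\nu T/6$.
\end{proposition}

\begin{proof}
We use the noiseless coordinate to record the history of the chain. Put $n=\lceil4/(\nu\sqrt h)\rceil$ and $N_k=N-(k-1)n$ for $1\le k\le M$. Since $n\le5/(\nu\sqrt h)$, we have $N_M\ge N/2$.

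\medskip\noindent\textit{Part 1: Coding.}
A \emph{letter} is a triple $(y,k,s)\in\R\times\{1,\ldots,M\}\times\{\pm1\}$, with type $k$ and sign $s$. For $0\le i<N$, choose a Borel injection $\iota_i$ from the letters into the nonzero numbers $\sum_{l\ge1}c_l10^{-l}$ whose digits $c_l\in\{0,1\}$ vanish unless $l\equiv i\pmod N$. Set
\[
z_i(y,k,s)=s/2+\iota_i(y,k,s),\qquad\text{so that }\ s\,z_i(y,k,s)\in[1/3,1].
\]
For a word $\sw=(a_0,\ldots,a_{i-1})$ of length $i\le N$, define its level by
\[
\lev(\sw)=\nu h\sum_{j<i}z_j(a_j).
\]
The level determines the word. Indeed, reduction of $\lev(\sw)/(\nu h)$ modulo $1/2$ gives $\sum_j\iota_j(a_j)$, and the nonzero summands occupy disjoint sets of digits.

The type of a word is that of its last letter, and the empty word has type $M$. A word of length $i$ and type $k$ is \emph{active} if $i<N_k$. We consider only words whose letters have nonincreasing types and whose proper prefixes are active.

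\medskip\noindent\textit{Part 2: The initial input.}
For $i<N_k$, put
\[
J_{i,k}(y,s)=\nu h\sum_{j=i}^{N_k-1}\E z_j(y+W_{t_j-t_i},k,s),
\qquad\text{so that }\ sJ_{i,k}(y,s)\ge\nu h(N_k-i)/3.
\]
By induction on the length, we assign to each active word $\sw$ a function $S_\sw:\R\to\{\pm1\}$. If $\sw$ has length $i$ and type $k$, we then set
\[
\zeta_\sw(y,l)=z_i(y,l,+1)\quad(1\le l<k),\qquad \zeta_\sw(y,k)=z_i(y,k,S_\sw(y)).
\]
For the empty word, let $S_\sw=1$. Now let $\sw$, of length $i$, be obtained by appending $(y',k,s)$ to $\sw'$. If $\sw'$ has type $k$, let $S_\sw=s$. Otherwise, let $\mathsf N$ be the standard normal distribution function, and set $S_\sw(y)=1$ exactly when $\mathsf N((y-y')/\sqrt h)\in[c,c+1/2]$. Here $c\in[0,1/2]$ is the least number for which
\begin{equation}\label{eq:choice}
h^{-1}\E\bigl[J_{i,k}\bigl(y'+W_h,S_\sw(y'+W_h)\bigr)W_h\bigr]=\zeta_{\sw'}(y',k+1).
\end{equation}
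Such a number exists. Since $\sw'$ is active and has type at least $k+1$, we have $N_k-i\ge n$. At $c=1/2$, the left-hand side is therefore at least $\nu n\E|W_h|/3\ge\frac43\sqrt{2/\pi}>1$. At $c=0$ it is less than $-1$, and it is continuous in $c$. The least solution is a Borel function of $\sw$.

Define $v^{\pi,0}_i(y,\lev(\sw))=\zeta_\sw(y,1)$ for active words $\sw$ of length $i$, and set $v^{\pi,0}_i=0$ elsewhere. This function is Borel, because an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

\medskip\noindent\textit{Part 3: The iterates.}
We claim that, for $1\le l\le M$,
\begin{equation}\label{eq:claim}
v_i^{\pi,l-1}(y,\lev(\sw))=\zeta_\sw(y,l)\quad\text{for all }y\text{ and all active }\sw\text{ of length }i\text{ and type at least }l.
\end{equation}
This holds for $l=1$. Assume it for $l$, and start the $l$-th forward chain at time $t_i$ from $(y,\lev(\sw))$, where $\sw$ is active, of length $i$, and of type $l$. At each step, the chain appends a letter of type $l$ and sign $S_\sw(y)$. At index $N_l$ it reaches the level of an inactive word. On that horizontal line, $v^{\pi,0}$ vanishes at all times. By induction on $m$, every forward chain started on this line remains on it, and $u^{\pi,m}=x_2$ and $v^{\pi,m}=0$ there for all $m\ge1$. Therefore
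\begin{equation}\label{eq:value}
u_i^{\pi,l}(y,\lev(\sw))=\lev(\sw)+J_{i,l}(y,S_\sw(y)).
\end{equation}
If the chain starts instead from $(y',\lev(\sw'))$, with $\sw'$ active and of type greater than $l$, its first step appends $(y',l,+1)$. Then \eqref{eq:backward}, \eqref{eq:value}, and \eqref{eq:choice} give \eqref{eq:claim} for $l+1$.

Finally, \eqref{eq:value} for $l=M$ and the empty word yields
\[
u_0^{\pi,M}(0)=J_{0,M}(0,1)\ge\nu hN_M/3\ge\nu T/6.\qedhere
\]
\end{proof}

Thus the bound \eqref{eq:total}, which is uniform over initial inputs, fails without nondegeneracy. The input constructed here is highly irregular, and the proposition says nothing about the zero initialization.

\section{Conclusion}\label{sec5}

For FBSDEs with Lipschitz data, bounded and nondegenerate forward coefficients, and regular decoupling fields, the Markovian iteration converges on every horizon as soon as the algebraic equation for $Z$ is a contraction. The convergence holds from any measurable initial guess and is uniform over small step sizes. Every geometric rate above the contraction constant is valid, and in general no smaller one is. The argument replaces regularity of the iterates by the observation that the coefficients can be rough only where the error is large.

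Our constants are not explicit and depend on the dimension. It remains open whether the theorem extends to unbounded drifts or to decoupling fields that are merely Lipschitz, and whether degenerate equations converge on long intervals from smooth initial guesses.

\appendix

\section{Proofs of auxiliary results}

\subsection{Occupation measures of admissible chains}\label{app:occupation}

We use three known estimates. Let $\chi_t=\int_0^t\beta_s\dd s+\int_0^t\varsigma_s\dd W_s$ be an It\^o process in $\R^d$ whose progressively measurable coefficients are bounded, with $\varsigma\varsigma^\top$ uniformly positive definite. The constants below depend only on these bounds and on $d$.

First, Krylov's estimate \cite[Chapter~2]{Kry80} states that, for Borel $\Psi\ge0$,
\begin{equation}\label{eq:krylov}
\E\int_0^2\Psi(t,\chi_t)\dd t\le C\|\Psi\|_{L^{d+1}([0,2]\times\R^d)}.
\end{equation}

Second, suppose that the coefficients are constant on each interval $[k/n,(k+1)/n)$. Then \cite[Theorem~1.1]{XZ19} gives, for Borel $\Psi_k\ge0$ and with $C$ independent of $n$,
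\begin{equation}\label{eq:zhang}
\frac1n\sum_{k=1}^n\E\Psi_k(\chi_{k/n})\le C\Bigl(\frac1n\sum_{k=1}^n\int\Psi_k^{d+2}\dd x\Bigr)^{1/(d+2)}.
\end{equation}
That theorem is stated for square diffusion matrices. We apply it only to admissible chains, whose law is unchanged when $\sigma_i$ is replaced by $(\sigma_i\sigma_i^\top)^{1/2}$.

Third, there is $\gamma\ge1$ such that, for Borel $\Psi$ with values in $[0,1]$ that vanish outside $[1,2]\times B_1$,
\begin{equation}\label{eq:lower}
\Bigl(\iint\Psi\dd x\dd t\Bigr)^\gamma\le C\,\E\int_1^2\Psi(t,\chi_t)\dd t.
\end{equation}
Here $B_r$ denotes the Euclidean ball of radius $r$. We recall how \eqref{eq:lower} follows from its PDE form. Let $\mathcal P^-$ be the minimal Pucci operator for the ellipticity bounds of $\frac12\varsigma\varsigma^\top$. After time reversal and scaling, \cite[Corollary~4.3]{JLin} states that a nonnegative continuous viscosity supersolution of
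\[
-\partial_tV-\mathcal P^-(\nabla^2V)=\Psi\qquad\text{in }[0,2)\times B_2
\]
satisfies $V(0,0)\ge c\,\alpha\,|\{\Psi>\alpha\}|^{\gamma'}$ for every $\alpha>0$, with constants $c,\gamma'>0$. See also \cite[Theorem~4.1]{Kry12}.

By \eqref{eq:krylov} and approximation, we may take $\Psi$ smooth and compactly supported in $(1,2)\times B_1$. Let $V$ solve the equation on $(-1,2)\times B_2$ with zero terminal and lateral values. It is nonnegative and continuous up to the boundary, and it is classical in the interior by the Evans--Krylov theorem \cite{Kry87}. If $\beta=0$, It\^o's formula up to the exit time gives $\E I\ge V(0,0)$, where $I=\int_1^2\Psi(t,\chi_t)\dd t$. For $\alpha=(2|B_1|)^{-1}\iint\Psi$, we have $|\{\Psi>\alpha\}|\ge\frac12\iint\Psi$, and \eqref{eq:lower} follows. A bounded drift is removed by passing to a Girsanov measure $\mathbb Q$. Since $0\le I\le1$, Cauchy--Schwarz gives $\E_{\mathbb Q}I\le C(\E I)^{1/2}$, so this only doubles $\gamma$.

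\begin{proof}[Proof of Proposition~\ref{prop:occ}]
For $t\in[t_k,t_{k+1}]$, let
\[
\widetilde X_t=X^\pi_k+(t-t_k)b_k(X^\pi_k)+\sigma_k(X^\pi_k)(W_t-W_{t_k})
\]
be the continuous interpolation of the chain.

\medskip\noindent(i) Put $n=\lfloor2r^2/h\rfloor$. The indices in the sum satisfy $j<k\le j+n$, and $r^2\le nh\le2r^2$. Rescale time by $nh$ and space by $\sqrt{nh}$. For $l\ge0$, apply \eqref{eq:zhang} to $|\phi|^4\mathbf 1_{Q_{2^lr}(\bx)}$. Since $p=4(d+2)$, this gives
\[
h\sum_k\E\bigl[|\phi_k(X^\pi_k)|^4\mathbf 1_{\{|X^\pi_k-x|\le2^lr\}}\bigr]\le C2^lr^2\bigl(\cM_r\phi(\bx)\bigr)^4.
\]
Also $\mathbb P(|X^\pi_k-x|>2^{l-1}r)\le C4^{-l}$. Split space into the ball of radius $r$ about $x$ and the dyadic annuli around it. By Cauchy--Schwarz, the $l$-th piece contributes at most $C2^{-l/2}r^2(\cM_r\phi(\bx))^2$. Summation proves (i).

\medskip\noindent(ii) We may assume that $\phi$ vanishes outside $Q_r(\bx)$. For $|k-i|\le n$ and $t\in[t_{k-1},t_{k-1}+h/2]$, let $\Psi(t,y')$ be the average of $\phi_k$ over the ball of radius $\sqrt h$ about $y'$. Set $\Psi=0$ at all other times. Then $0\le\Psi\le1$ and $\iint\Psi=\frac12\int\phi\dd\mu$.

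For such $t$, the conditional law of $X^\pi_k$ given $\mathcal F_t$ is Gaussian. Its mean is within $Kh$ of $\widetilde X_t$, and its covariance lies between $hI/(2K)$ and $K^2hI$. Its density is therefore at least $C^{-1}h^{-d/2}$ on the ball of radius $\sqrt h$ about $\widetilde X_t$. Hence
\[
\E\int\Psi(t,\widetilde X_t)\dd t\le Ch\sum_{|k-i|\le n}\E\phi_k(X^\pi_k).
\]
Put $s^2=(2n+1)h\in[r^2,3r^2]$. The function $\Psi$ vanishes unless $t\in[t_j+s^2,t_j+2s^2]$ and $|y'-x|<2s$. Applying \eqref{eq:lower} to $\chi_t=(\widetilde X_{t_j+s^2t}-x)/(2s)$ proves (ii).

\medskip\noindent(iii) The left-hand side is bounded by a constant, so assume that $\omega\le1$. Translate and rescale so that $j=0$, $y=0$, and $nh=1$. The rescaled drift is bounded by $K\omega$. Let $k$ be uniform on $\{1,\ldots,n\}$ and independent of $W$. The laws of $(k,X^\pi_k)$ and $(k,\varsigma W_{t_k})$ have bounded fourth moments in space. By Cauchy--Schwarz, it suffices to bound their total variation distance by $C\omega^{1/2}$. Both laws give mass at most $C\omega^2$ to $\{|y'|>1/\omega\}$. We may therefore take $\phi$ scalar, with $|\phi|\le1$, and vanishing on that set.

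For $t\in[t_k,t_{k+1})$, put $\Psi(t,y')=\E\phi_{k+1}(y'+\varsigma W_{t_{k+1}-t})$. Then
\[
\|\Psi\|_{L^{2d+2}([0,1]\times\R^d)}\le C\omega^{-1/2},\qquad
\frac1n\sum_{k=1}^n\E\phi_k(\varsigma W_{t_k})=\E\int_0^1\Psi(t,\varsigma W_t)\dd t.
\]
Comparing two nondegenerate Gaussian densities in $L^1$ gives
\[
\bigl|\E[\phi_{k+1}(X^\pi_{k+1})\mid\mathcal F_t]-\Psi(t,\widetilde X_t)\bigr|\le C\bigl(|\sigma_k(X^\pi_k)-\varsigma|+\omega\bigr).
\]
Thus $\frac1n\sum_k\E\phi_k(X^\pi_k)$ differs from $\E\int_0^1\Psi(t,\widetilde X_t)\dd t$ by at most $C\omega$. It remains to show that
\begin{equation}\label{eq:duhamel}
\Bigl|\E\int_0^1\bigl(\Psi(t,\widetilde X_t)-\Psi(t,\varsigma W_t)\bigr)\dd t\Bigr|\le C\omega\|\Psi\|_{L^{2d+2}}.
\end{equation}
By \eqref{eq:krylov} and Cauchy--Schwarz, both sides are continuous in $\Psi\in L^{2d+2}$, so we may take $\Psi$ smooth with compact support. The function
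\[
V(t,y')=\int_t^1\E\Psi(t',y'+\varsigma W_{t'-t})\dd t'
\]
solves $\partial_tV+\frac12\varsigma\varsigma^\top:\nabla^2V=-\Psi$ with $V(1,\cdot)=0$. The classical $L^{2d+2}$ estimate for the heat equation gives
\[
\|\nabla V\|_{L^{2d+2}}+\|\nabla^2V\|_{L^{2d+2}}\le C\|\Psi\|_{L^{2d+2}}.
\]
Let $\tilde b_t$ and $\tilde\sigma_t$ be the coefficients of $\widetilde X$. By It\^o's formula, the expectation in \eqref{eq:duhamel} equals
\[
\E\int_0^1\Bigl(\tfrac12(\tilde\sigma_t\tilde\sigma_t^\top-\varsigma\varsigma^\top):\nabla^2V(t,\widetilde X_t)+\tilde b_t\cdot\nabla V(t,\widetilde X_t)\Bigr)\dd t.
\]
Cauchy--Schwarz, the definition of $\omega$, and \eqref{eq:krylov} applied to $|\nabla V|^2+|\nabla^2V|^2$ now prove \eqref{eq:duhamel}.
\end{proof}

\subsection{Error of one iteration}\label{app:consistency}

\begin{proof}[Proof of Lemma~\ref{lem:consistency}]
Estimate \eqref{eq:coef} holds because $b$ and $\sigma$ are bounded and Lipschitz. Fix $(i,x)$, let $X$ be the exact forward process started from $x$ at time $t_i$, and put $X'=x+hb_i(x)+\sigma_i(x)\Delta W_i$. The regularity of $\bar b,\bar\sigma$ and \eqref{eq:coef} give
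\[
|\E(X'-X_{t_{i+1}})|\le Ch(\delta_i(x)+\sqrt h),\qquad
\|X'-X_{t_{i+1}}\|_{L^2(\mathbb P)}\le C\sqrt h\,(\delta_i(x)+\sqrt h).
\]
Since $\nabla u_{i+1}$ is Lipschitz,
\[
|u_{i+1}(y)-u_{i+1}(y')-\nabla u_{i+1}(x)(y-y')|\le K\bigl(|y-x|+|y'-x|\bigr)|y-y'|.
\]
Taking $y=X'$ and $y'=X_{t_{i+1}}$, we obtain
\[
|P_iu_{i+1}(x)-\E u_{i+1}(X_{t_{i+1}})|\le Ch(\delta_i(x)+\sqrt h).
\]
The backward equation gives $u_i(x)=\E u_{i+1}(X_{t_{i+1}})+\E\int_{t_i}^{t_{i+1}}\bar f(s,X_s)\dd s$. Therefore
\begin{equation}\label{eq:consy}
|u_i-P_iu_{i+1}-hf(t_i,\cdot,u_i,v_i)|\le Ch(\delta_i+\sqrt h).
\end{equation}
Gaussian integration by parts gives $\cZ_iu_{i+1}(x)=\E[\nabla u_{i+1}(X')]\sigma_i(x)$, and so
\begin{equation}\label{eq:consz}
|\cZ_iu_{i+1}-\nabla u_i\,\sigma_i|\le C\sqrt h.
\end{equation}

We now argue by backward induction from $e_N=0$. If $e_{i+1}$ is bounded and Borel, then the expectations in \eqref{eq:backward} exist. For $hK<1$, the implicit equation has a unique solution, which is Borel. Since $v_i=\nabla u_i\,\bar\sigma_i$, estimate \eqref{eq:consz} gives \eqref{eq:zerror}. In particular, $|\psi_i-v_i|\le|w_i|+C\delta_i+C\sqrt h$. Comparing \eqref{eq:backward} with \eqref{eq:consy} then gives \eqref{eq:yerror}, which shows that $e_i$ is bounded when $h$ is small.

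Finally, apply Lemma~\ref{lem:stability} with $\chi_k=\delta_k+\sqrt h$. In the sum $h\sum_{k\ge i}\E\delta_k(X^\pi_k)^2$, the term $k=i$ is at most $h$. By Proposition~\ref{prop:occ}(i) with $r=1\vee\sqrt T$, and by \eqref{eq:maximal}, the other terms add up to at most $C\|\delta^{[t_i]}\|_p^2$. This proves \eqref{eq:energy}.
\end{proof}

\end{document}
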